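# A nearly linear time solver for uniformly elliptic operators of any order on arbitrary grid domains via energy decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a solver for elliptic operators of any fixed order $2p$ whose cost does not depend on the shape of the domain. The domain may be any union of $n$ cells of a uniform grid in $\mathbb R^d$, discretized by $C^{p-1}$ Hermite elements, with each boundary face clamped or free. The energy must be positive definite and uniformly equivalent to the squared $H^p$ seminorm. After a randomized set-up of $O(n\,\mathrm{polylog}\,n)$ arithmetic operations, each system is solved to accuracy $\epsilon$ in $O(n\log\epsilon^{-1})$ operations. No Poincaré, inverse or extension inequality is assumed beyond the scale of one cell.

The proof works with **polynomial networks**, which are order $p$ analogues of graph Laplacians with a polynomial of degree $k$ at each vertex. For bounded vertex degrees and polynomially bounded ratios of length scales, we solve these systems in nearly linear time when $k=p-1$ and in almost linear time when $k=p$. When $k=p+1$ they encode every polynomially conditioned system with three nonzeros per row and column.

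## 1. Introduction

Elliptic operators of order $2p$ describe membranes, plates, strain gradient materials and smoothing splines. For $p=1$ their stiffness matrices on well-shaped meshes are spectrally equivalent to graph Laplacians, so they can be solved in nearly linear time on any domain [4, 21]. For $p\ge2$ the analyses of fast solvers involve constants of the domain. These degenerate in the presence of thin walls, narrow necks or many holes.

Hou, Huang, Lam and Zhang [10] proposed to replace geometric information by an *energy decomposition*, a sum of small positive semidefinite elements. They assign to each patch an *error factor* $\varepsilon$, which is a local Poincaré constant, and a *condition factor* $\delta$, which is a local inverse estimate. Their nearly linear bound assumes that a neighborhood of any radius $t$, in mesh units, satisfies $\varepsilon=O(t^p)$ and $\varepsilon^2\delta=O(1)$ with a fixed number of local modes.

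Simple domains violate this assumption. Take a comb whose spine and teeth are one cell wide. A function can vary on scale $t$ along the spine and be a polynomial of degree $p-1$ on each tooth. Its energy is of order $t^{1-2p}$ and its mass is of order $t^2$. Thus $\varepsilon$ is at least of order $t^{p+1/2}$.

In this paper we show that for operators of order $2p$, the model class of [10], no assumption on large neighborhoods is needed.

### 1.1. Overview of our results

We consider meshes with $n$ cells of three kinds.

- **(M1)** Any set of cells of a uniform cubic grid in $\mathbb R^d$, with the tensor product Hermite element of degree $2p-1$.
- **(M2)** Any conforming, shape regular, quasi-uniform triangulation in the plane, with the $C^{p-1}$ Bramble–Zlámal element [5]. For $p=2$ this is the Argyris element.
- **(M3)** As in (M2) with $p\ge2$, but graded: touching triangles have comparable diameters, and $h_{\max}/h_{\min}\le n^c$.

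Any set of faces may be clamped, meaning that all derivatives of order below $p$ vanish there. The rest of the boundary is free. Let $K$ be the stiffness matrix of a symmetric form that satisfies, on the finite element space,
$$a_-|u|_{H^p(\Omega)}^2\le\int_\Omega\sum_{|\alpha|,|\beta|\le p}a_{\alpha\beta}\,\partial^\alpha u\,\partial^\beta u\le a_+|u|_{H^p(\Omega)}^2,\qquad a_->0. \tag{1.1}$$
The coefficients need not be continuous.

**Theorem 1.1.** *Fix $d,p\ge1$. Suppose that (1.1) holds and $K$ is nonsingular. Given the mesh, its coordinates and the clamped faces, a randomized algorithm builds with high probability a symmetric positive definite operator $B$ with $\kappa(BK)\le Ca_+/a_-$.*

1. *For (M1) and (M2), building $B$ costs $O(n\log^Cn)$ operations and applying it costs $O(n)$.*
2. *For (M3), both costs are $n\exp(O(\log^{2/3}n))$.*

*The constants depend only on $d$, $p$ and the mesh constants in (M2) and (M3).*

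In the first case, preconditioned conjugate gradients reach relative energy error $\epsilon$ in $O(n\sqrt{a_+/a_-}\log\epsilon^{-1})$ operations, uniformly over all domains.

The coarse problems in our algorithm do not come from meshes. They belong to a larger class with energies
$$A(f)=\sum_{e=(u,v)}\ \sum_{|\alpha|\le k}r_e^{2(|\alpha|-p)}\,\big|\partial^\alpha(f_u-f_v)(x_u)\big|^2. \tag{1.2}$$
Here the graph is arbitrary, vertex $v$ has a position $x_v\in\mathbb R^d$ and carries a polynomial $f_v$ of degree at most $k$, and edge $e$ has a radius $r_e\ge|x_u-x_v|$. We call this a polynomial network (Definition 2.1).

**Theorem 1.2.** *Fix $d,p\ge1$. Let $A$ be a polynomial network with $m$ edges, maximum degree $\Delta$ and spread $\Gamma=r_{\max}/r_{\min}$. In the following two cases, a symmetric positive definite operator $B$ with $\kappa(BA)\le C$ can be built with high probability.*

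1. *If $k=p-1$, it is built in $O(m\log^C(2m\Gamma))$ operations and applied in $O(m\log^C(2\Gamma\Delta))$.*
2. *If $k=p$, $\Delta=O(1)$ and $\Gamma\le m^{O(1)}$, it is built and applied in $m\exp(O(\log^{2/3}m))$ operations.*

**Theorem 1.3.** *Suppose that for some $p\ge1$, all networks with $d=1$, $k=p+1$, $\Delta=O(1)$ and $\Gamma\le m^{O(1)}$ admit such an operator with both costs $m^{1+o(1)}$. Let $M$ be any real matrix with $n$ independent columns, at most three nonzeros in each row and column, and condition number $n^{O(1)}$. Then systems in $M^TM$ can be solved in $n^{1+o(1)}\log\epsilon^{-1}$ operations.*

The main step, Theorem 4.4, compresses a network into another one about $s$ times smaller. We do not keep the two-level condition number bounded. For $k=p-1$ we let it grow like $s^{2-1/p}$, up to lower order factors. Chebyshev iteration pays only the square root of this number, which is less than the gain $s$.

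The difficulty is to glue polynomials smoothly on an arbitrary graph. Cutoffs in the Euclidean coordinates are smooth, but they cannot separate parts of the graph that occupy the same region. Cutoffs in the graph distance separate them, but are only Lipschitz. We multiply the two kinds, and give edge $e$ the length $r_e^p$ so that both cost the same energy. The resulting metric also keeps paths short enough to give an exponent below $2$.

### 1.2. Previous Works

Hou and Zhang [11] and Owhadi and Scovel [19] compress higher order operators with rough coefficients. Smoothed aggregation [22] treats fourth order problems algebraically, and composite finite elements [9] address complicated boundaries. The estimates in this line of work rest on regular patches or on extension operators for the domain.

Bounds that are uniform in the domain come from combinatorial methods. For $d\ge2$, nested dissection [17] costs $O(n^{3(d-1)/d})$, and fast matrix multiplication lowers the $3$ to the matrix multiplication exponent. Kyng, Lee, Peng, Sachdeva and Spielman [13] obtain nearly linear solvers and linear-size approximate inverses for block diagonally dominant matrices. The matrices (1.2) are generally not of that type when $k\ge1$. For well-shaped trusses, there are bounds of about $n^{5/4}$ in the plane [6] and $n^{5/3}$ for certain meshes in space [14]. General matrix-weighted Laplacians are as hard as general linear systems [15]. To our knowledge, no almost linear bound that is uniform in the domain has been published for any $p\ge2$.

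Several ingredients are borrowed. The energy (1.2) is an $\ell^2$ form of Whitney's compatibility condition [23]. Gluing by a partition of unity goes back to the same paper; see also [18], and [7] for fast algorithms in the whole space. The diameter term in our metric is the classical Mazurkiewicz distance. We use sparse covers in the spirit of [1], the binary indexing of [8], and linear-size sparsifiers [3, 12, 16]. The recursion follows [2, 21], and the passage from elements to a graph follows [20, 24]. Theorem 1.3 is modeled on the reductions of [15].

### 1.3. Outline

Section 2 reduces finite element matrices to polynomial networks. Section 3 constructs the patches and the partition of unity, and Section 4 constructs the compressed network. Section 5 gives the multiresolution solver and proves Theorems 1.1 and 1.2. Section 6 proves Theorem 1.3, and Section 7 concludes. The more technical proofs are in the Appendix.

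## 2. Preliminaries

We count operations in exact real arithmetic, including comparisons, roots and rounding. On $\mathbb R^d$, $|x|$ is the maximum norm. The space of polynomials of degree at most $k$ is $\mathbb P_k$. We identify a quadratic form with its matrix. Constants $C$, and those implied by $\asymp$, depend only on $d$, $p$ and the constants in the hypotheses.

We use three known tools.

**(T1)** If $A_i\succ0$ and the ranges of the maps $J_i$ span the space, then $B=\sum_iJ_iA_i^{-1}J_i^T$ satisfies
$$f^TB^{-1}f=\min\Big\{\sum_iA_i(f_i):\ \sum_iJ_if_i=f\Big\}.$$

**(T2)** If $\lambda_-A^{-1}\preceq B\preceq\lambda_+A^{-1}$ with known $\lambda_\pm$, then $O(\sqrt{\lambda_+/\lambda_-})$ Chebyshev steps define a symmetric linear operator between $\frac12A^{-1}$ and $A^{-1}$. Each step applies $A$ and $B$ once.

**(T3)** [12, 16] Let $L$ be the Laplacian of a multigraph with $N$ vertices and $m$ edges. With probability $1-\delta$, one can find in $O(m\log^C(m/\delta))$ operations a reweighted subgraph with $O(N)$ edges whose Laplacian satisfies $L\preceq\widetilde L\preceq2L$.

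### 2.1. Polynomial networks

For $h\in\mathbb P_k$, put
$$\|h\|_{x,r}^2=\sum_{|\alpha|\le k}r^{2(|\alpha|-p)}|\partial^\alpha h(x)|^2 .$$

**Definition 2.1 (Polynomial network).** A network of order $p$ and degree $k$ is a multigraph with positions $x_v\in\mathbb R^d$, positive radii $r_e\ge|x_u-x_v|$, and a set of **clamped** vertices that meets every component. The other vertices are **free**. A **field** assigns $f_v\in\mathbb P_k$ to each vertex, with $f_v=0$ at clamped vertices. Each edge $e=(u,v)$ has a fixed orientation and the norm $\|\cdot\|_e=\|\cdot\|_{x_u,r_e}$. The energy is $A(f)=\sum_e\|f_u-f_v\|_e^2$.

**Example 2.2.** For $p=1$, $k=0$ and all $x_v=0$, this is a grounded graph Laplacian with arbitrary weights $r_e^{-2}$.

Until Section 6 we assume that $\gamma:=p-k$ is $0$ or $1$. Then
$$(r/R)^p\|h\|_{x,r}\le\|h\|_{x,R}\le(r/R)^\gamma\|h\|_{x,r}\qquad(r\le R). \tag{2.1}$$
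Together with Taylor's formula, this gives for $\lambda\ge1$
$$\|h\|_{y,R}\le C\lambda^{2p}\|h\|_{x,r}\qquad\text{if } r\le\lambda R\text{ and }|x-y|\le\lambda R. \tag{2.2}$$
So, up to a constant, a small edge is at least as stiff in every direction as a large edge nearby.

**Lemma 2.3.** *Let $A$ have $m$ edges, maximum degree $\Delta$ and spread $\Gamma$. In $O(m)$ operations one can build a network $\widetilde A$ with at most $2m$ vertices, maximum degree at most $3$ and spread at most $\Gamma\Delta$, and a restriction map $J$, such that*
$$A(J\tilde f)\le C\Delta^{2-2\gamma}\widetilde A(\tilde f)\qquad\text{for all }\tilde f.$$
*Moreover, every $f$ equals $J\tilde f$ for some $\tilde f$ with $\widetilde A(\tilde f)=A(f)$.*

### 2.2. Energy decomposition

Let $\sum_lE_l$ be an energy decomposition in the sense of [10], so $E_l\succeq0$, and let $E_l$ be supported on the index set $S_l$. Let $K$ be the restriction of this sum to vectors that vanish on an index set $\mathcal D$. Write $\|y\|_S$ for the Euclidean norm of $y$ on $S$.

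**Definition 2.4.** The decomposition is **of type $(p,k)$** if there are points $x_l$, sizes $h_l>0$ and a linear map $Z$ from $\mathbb P_k$ to vectors such that:

- **(E1)** Each $S_l$ has at most $C$ indices, and each index lies in between $1$ and $C$ of these sets. If $S_l$ meets $S_{l'}$, then $|x_l-x_{l'}|+h_{l'}\le Ch_l$.
- **(E2)** $y^TE_ly\asymp\min_{h\in\mathbb P_k}\|y-Zh\|_{S_l}^2$.
- **(E3)** $\|Zh\|_S\asymp\|h\|_{x_l,h_l}$ whenever $S$ is nonempty and equals $S_l$, $S_l\cap S_{l'}$ or $S_l\cap\mathcal D$.

Each condition concerns one element or two overlapping elements.

**Proposition 2.5.** *Suppose that $K\succ0$ comes from a decomposition of type $(p,k)$ with $n$ elements. Then there are a network $A$ and a matrix $\Pi$ with $O(n)$ nonzeros such that*
$$K^{-1}\asymp I+\Pi A^{-1}\Pi^T.$$
*The network has order $p$, degree $k$, $O(n)$ edges, bounded vertex degrees and spread $h_{\max}/h_{\min}$.*

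**Example 2.6 (Finite elements).** Let $E_l$ be the matrix of $|u|_{H^p}^2$ on cell $l$, let $x_l$ be a point of the cell, and let $Z$ evaluate the degrees of freedom.

For (M1), scale the grid to unit size. The unknowns are the derivatives $\partial^\alpha u$ at vertices, with $\alpha\in\{0,\dots,p-1\}^d$. Clamping a face sets all unknowns at its vertices to zero. The kernel of $E_l$ on $S_l$ is $Z\mathbb P_{p-1}$, which gives (E2). Each set in (E3) contains all derivatives of order below $p$ at some vertex of the cell. Hence the type is $(p,p-1)$.

For (M2), the vertex unknowns are the derivatives of order at most $2p-2$. Clamping an edge sets its edge unknowns to zero and imposes linear conditions at each endpoint. These include the vanishing of all derivatives of order below $p$. After an orthogonal change of unknowns at each vertex, they are coordinate conditions. The same argument gives type $(p,p-1)$. The constants are uniform because shape regular triangles of unit size form a compact family.

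For (M3), multiply each unknown of derivative order $j$ by $h^{j-p+1}$, where $h$ is the local mesh size. In the plane the squared $H^p$ seminorm scales as $h^{2-2p}$. So the argument for (M2) gives type $(p-1,p-1)$.

## 3. Construction of patches

In Sections 3 and 4, the network has $n$ vertices, maximum degree at most $3$ and spread $\Gamma$. Fix an integer $s\ge2$ and put
$$\ell=\lceil\sqrt{\log_2s}\,\rceil,\qquad\Lambda=2^\ell\log_2(2\Gamma),\qquad\tau=s^{1-\gamma/p}.$$
We write $X\lesssim Y$ for $X\le\Lambda^CY$. In particular $20^\ell\lesssim1$ and $\log(s\Gamma)\lesssim1$.

### 3.1. Choice of scale

**Definition 3.1.** The **length** of a path is $\sum r_e^p$, summed over its edges. Its **size** is
$$\max\Big\{\operatorname{diam}\{x_v:v\text{ on the path}\},\ (\text{length})^{1/p}\Big\}.$$
Let $D(u,v)$ be the least size of a path from $u$ to $v$, and let $\mathcal N(v,t)=\{u:D(u,v)\le t\}$. The **local scale** $\rho(v)$ is the least $t\ge0$ for which $\mathcal N(v,t)$ has at least $s$ vertices or contains a clamped vertex.

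Size is subadditive under concatenation and does not increase on passing to a subpath. So $D$ is a metric on each component, and $D(u,v)\le r_e$ for an edge $e=(u,v)$. The function $\rho$ is $1$-Lipschitz for $D$ and vanishes at clamped vertices. At free vertices $r_{\min}\le\rho\le sr_{\max}$, and we write $\|\cdot\|_v=\|\cdot\|_{x_v,\rho(v)}$.

An edge is **short** if $r_e\le20^{-\ell-2}\max(\rho(u),\rho(v))$, and **long** otherwise. The ends of a short edge are free, and their scales differ by a factor less than $1.01$. For a free end $v$ of a long edge, (2.2) gives
$$\rho(v)\lesssim r_e,\qquad\|\cdot\|_e\lesssim\|\cdot\|_v. \tag{3.1}$$

**Construction 3.2 (Patches).** For free $v$, the ball $\mathcal N(v,\rho(v)/20)$ has fewer than $2^{\ell^2}$ vertices. So we can choose $t_v=20^{-j}\rho(v)$, with $2\le j\le\ell+1$, such that
$$|\mathcal N(v,20t_v)|\le2^\ell|\mathcal N(v,t_v)|.$$
Scan the free vertices in order of decreasing $t_v$. Keep $z$ as a **center** if $\mathcal N(z,t_z)$ is disjoint from the balls of the earlier centers. Its **patch** is $P_z=\mathcal N(z,9t_z)$.

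**Lemma 3.3.** *Each patch has fewer than $s$ vertices, all free, and $|\rho(v)-\rho(z)|\le9\rho(z)/400$ on $P_z$. Each free vertex lies in $\mathcal N(z,2t_z)$ for some center $z$, and in at most $\ell2^\ell$ patches. The scales and patches can be computed in $O(s^Cn\log n)$ operations.*

### 3.2. Choice of partition of unity

**Construction 3.4.** For each center $z$, let $\zeta_z:\mathbb R^d\to[0,1]$ be a rescaled copy of a fixed $C^p$ spline. It equals $1$ for $|x-x_z|\le2t_z$ and $0$ for $|x-x_z|\ge3t_z$.

Let $G_z$ be the subgraph induced by the vertices with $|x_v-x_z|\le4t_z$. Let $d_z(v)$ be the least length of a path from $z$ to $v$ in $G_z$, or $\infty$ if there is none. Order the centers arbitrarily, and put
$$\theta_z(v)=\min\Big\{1,\Big(2-\frac{d_z(v)}{(2t_z)^p}\Big)_+\Big\},\qquad\chi_{z,v}=\theta_z(v)\zeta_z\prod_{z'<z}\big(1-\theta_{z'}(v)\zeta_{z'}\big).$$
Thus $\chi_{z,v}$ is a function on $\mathbb R^d$ for each vertex $v$. Let $\mathsf T_v$ denote the Taylor polynomial of degree $p-1$ at $x_v$. Define $X_{z,v}:\mathbb P_k\to\mathbb P_k$ by
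$$X_{z,v}h=\mathsf T_v(\chi_{z,v}h)+\chi_{z,v}(x_v)\,(h-\mathsf T_vh).$$
The second term vanishes when $k=p-1$.

**Lemma 3.5.** *We have $X_{z,v}=0$ for $v\notin P_z$, and $\sum_zX_{z,v}=I$ for free $v$. Every short edge lies in a patch. Moreover:*

1. *$\|X_{z,v}h\|_{x_v,r}\lesssim\|h\|_{x_v,r}$ for $0<r\le\rho(v)$.*
2. *If $e=(u,v)$ is short, then $\|(X_{z,u}-X_{z,v})h\|_e\lesssim\|h\|_u$. Both maps vanish unless $u,v\in P_z$.*

For a field $g$, define the glued field and the oscillation by
$$(Sg)_v=\sum_zX_{z,v}\,g_z,\qquad\operatorname{Osc}(g)=\sum_z\sum_{v\in P_z}\|g_v-g_z\|_z^2+\sum_{e\text{ long}}\|g_u-g_v\|_e^2 .$$
If $\operatorname{Osc}(g)=0$, then $g$ is constant along every edge, so $g=0$.

**Proposition 3.6.** *We have $A(Sg)\lesssim\operatorname{Osc}(g)$. For any fields $f,g$, we can write $f-Sg=\sum_zf^z$, with $f^z$ supported in $P_z$ and*
$$\sum_zA(f^z)\lesssim A(f)+\sum_z\sum_{v\in P_z}\|f_v-g_z\|_z^2 .$$

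*Proof.* We use throughout that $\|\cdot\|_v\asymp\|\cdot\|_z$ on $P_z$, and that each vertex lies in $\lesssim1$ patches. On a short edge,
$$(Sg)_u-(Sg)_v=\sum_z(X_{z,u}-X_{z,v})(g_z-g_u),$$
which Lemma 3.5(2) bounds. At an end $u$ of a long edge, $(Sg)_u-g_u=\sum_zX_{z,u}(g_z-g_u)$, which (3.1) and Lemma 3.5(1) bound. The remaining difference $g_u-g_v$ appears in $\operatorname{Osc}(g)$. Summing over edges gives the first claim.

For the second, put $f^z_v=X_{z,v}(f_v-g_z)$. On a short edge,
$$f^z_u-f^z_v=X_{z,v}(f_u-f_v)+(X_{z,u}-X_{z,v})(f_u-g_z).$$
Apply Lemma 3.5(1) with $r=r_e$ to the first term, and Lemma 3.5(2) to the second. On a long edge, bound $f^z_u$ and $f^z_v$ separately by (3.1) and Lemma 3.5(1). ∎

## 4. Operator compression

There may be nearly as many patches as vertices, because a ball can grow abruptly near radius $\rho$. We therefore let many patches share one coarse unknown.

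### 4.1. Choice of coarse unknowns

Put $\mu(v)=|P_v|$ if $v$ is a center, and $\mu(v)=1$ otherwise. Then $1\le\mu\le s$ and $\sum_v\mu(v)\lesssim n$.

**Lemma 4.1 (Aggregates).** *In $O((s\Lambda)^Cn\log n)$ operations one can find subtrees $T$ of the graph, with roots $z_T$ and radii $R_T\in[r_{\min},2sr_{\max}]$, such that:*

1. *$\mu(T)\le5s$, and every path in $T$ has size at most $4R_T$.*
2. *Each free $v$ is assigned to a tree $T(v)\ni v$ with $\rho(v)\le R_{T(v)}<2\rho(v)$.*
3. *Each vertex lies in $\lesssim1$ trees, and $\lesssim n/s$ trees have a free root.*

The **anchor** of $v$ is $o(v)=z_{T(v)}$ if $v$ is free, and $o(v)=v$ if $v$ is clamped.

We add two more kinds of trees to the aggregates.

- For each patch, take a shortest path tree from $z$ in the subgraph induced by $P_z$, with $z_T=z$ and $R_T=\rho(z)$. A path of least size from $z$ to a vertex of $P_z$ stays in $P_z$. So this tree spans $P_z$, and its paths have size at most $18t_z\le R_T$.
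- For each long edge $e=(u,v)$, take the edge itself, with $z_T=u$ and $R_T=r_e$.

Every tree has at most $5s$ vertices and paths of size at most $4R_T$. Each vertex lies in $\lesssim1$ trees. Let $\|\cdot\|_T$ be the norm with center $x_{z_T}$ and radius $R_T$.

Number the vertices of $T$ in depth-first order as $v_0=z_T,v_1,\dots$. For $i\ge1$, let $i^-$ be $i$ with its lowest nonzero binary digit cleared. Join $v_i$ to $v_{i^-}$ by a new edge of radius $4R_T$, called a **link** of $T$. Each vertex of $T$ meets $O(\log s)$ links of $T$, and reaches $z_T$ through $O(\log s)$ of them.

**Lemma 4.2.** *Let $A_{T[u,v]}(f)$ be the energy of the edges on the path from $u$ to $v$ in $T$. Then*
$$\|f_u-f_v\|_T^2\le C\tau\,A_{T[u,v]}(f). \tag{4.1}$$
*The total energy of $f$ on the links of all trees is $\lesssim\tau A(f)$.*

*Proof.* Put $\xi_e=r_e/(4R_T)$. Along the path, $\sum\xi_e^p\le1$. By (2.1) and (2.2), $\|h\|_T\le C\xi_e^\gamma\|h\|_e$. Hölder's inequality gives
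$$\sum\xi_e^{2\gamma}\le\sum\xi_e^\gamma\le(5s)^{1-\gamma/p}.$$
Now (4.1) follows from Cauchy–Schwarz.

The tree path of a link lies in the part of the depth-first tour between the first visits to its ends. For a fixed value of $i-i^-$, these parts do not overlap. The tour crosses each edge twice, so each edge serves $O(\log s)$ links of $T$. Sum (4.1) over all links. ∎

### 4.2. Choice of coarse network

A **demand** is a pair $(T,v)$, where $T$ is a patch tree or a long edge and $v\in T$. Its **ends** are $o(z_T)$ and $o(v)$. If $c$ is a field on the anchors, then
$$\operatorname{Osc}(c\circ o)=\sum_{(T,v)}\|c_{o(v)}-c_{o(z_T)}\|_T^2 . \tag{4.2}$$
Discard the demands whose ends coincide or are both clamped, since they contribute zero. Let $W$ be the largest number of demands with a common end. A vertex $u$ occurs as $z_T$ or as $v$ in $\lesssim\mu(u)$ demands, so Lemma 4.1 gives $W\lesssim s$.

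The **route** of $(T,v)$ runs from $o(z_T)$ to $z_T$, then to $v$, then to $o(v)$. It uses $O(\log s)$ links of $T(z_T)$, $T$ and $T(v)$, in that order. The first or last part is empty if the corresponding vertex is clamped.

For free $u\in T$ we have $R_{T(u)}<2\rho(u)\lesssim R_T$, by Lemma 3.3 or (3.1). Hence the route stays within distance $\lesssim R_T$ of $x_{z_T}$, and its links have radii $\lesssim R_T$. By (2.2),
$$\|c_{o(v)}-c_{o(z_T)}\|_T^2\lesssim\text{energy of }c\text{ on the route}. \tag{4.3}$$

**Construction 4.3 (Coarse network).**

1. Sort the demands into **classes**. The class of $(T,v)$ is given by the integer $i$ with $2^i\le R_T<2^{i+1}$ and the grid cube of side $2^i$ containing $x_{z_T}$.
2. View each class as a multigraph whose edges join the ends of its demands. While it has two clamped vertices of degree at most $W$, merge them.
3. Apply (T3) to the disjoint union of these multigraphs. Represent each surviving edge by one of its demands, with the new weight.
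4. Let $A_c$ consist of the free anchors and all links on the routes of the surviving demands. Each link is included once, without a weight. Clamped vertices stay clamped.

### 4.3. One-level operator decomposition

Let $A_z^{-1}$ be the inverse of the principal submatrix of $A$ on $P_z$, padded with zeros.

**Theorem 4.4.** *With probability $1-\delta$, one can build in $O((s\Lambda)^Cn\log^C(n/\delta))$ operations a linear map $\Psi$ and a network $A'$, possibly empty, with the same $p$ and $k$. The network has maximum degree at most $3$, $\lesssim n/s$ vertices and spread $\lesssim s\Gamma$. They satisfy*
$$s^{-(2-\gamma/p)}A^{-1}\ \lesssim\ \sum_zA_z^{-1}+s^{-1}\Psi(A')^{-1}\Psi^T\ \lesssim\ A^{-1}. \tag{4.4}$$
*Each of $\Psi$, $\Psi^T$ and $\sum_zA_z^{-1}$ can be applied in $\lesssim sn$ operations.*

*Proof.* **Size.** There are $\lesssim1$ values of $i$. An end of a demand lies within distance $\lesssim2^i$ of the cube of its class. So each anchor occurs in $\lesssim1$ classes.

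After step 2, all degrees in a class are at most $2W$, and all but at most one of its clamped vertices have degree above $W$. Clamped vertices are adjacent only to free ones, so their number exceeds that of the free vertices by at most one. There are $\lesssim n/s$ free anchors. Thus the graph in step 3 has $\lesssim n/s$ vertices, and $\lesssim n/s$ demands survive. It follows that $A_c$ has $\lesssim n/s$ vertices and edges, maximum degree $\lesssim1$ and spread at most $2s\Gamma$.

**The coarse energy controls the oscillation.** The norms $\|\cdot\|_T$ in one class are equivalent to a single Euclidean norm on $\mathbb P_k$. Apply $L\preceq\widetilde L$ to each coordinate in an orthonormal basis for that norm. The merged vertices all carry the value zero. So (4.2) is at most $C$ times the weighted sum over the surviving demands.

Testing $\widetilde L\preceq2L$ on single vertices shows that the surviving demands with a given end have total weight $\lesssim s$. Every route that uses a link of an aggregate $T$ has $z_T$ as an end. Every route that uses a link of a patch tree or long edge $T$ has $o(z_T)$ as an end. Hence each link carries total weight $\lesssim s$. By (4.3),
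$$\operatorname{Osc}(c\circ o)\lesssim s\,A_c(c). \tag{4.5}$$

If a component of $A_c$ had no clamped vertex, it would contain a free anchor. A field equal to a nonzero constant there and zero elsewhere would contradict (4.5). So $A_c$ is a network.

Let $A'$ and $J$ come from Lemma 2.3 applied to $A_c$, and put $\Psi c'=S((Jc')\circ o)$. By Proposition 3.6 and (4.5),
$$A(\Psi c')\lesssim s\,A'(c'). \tag{4.6}$$

**The two-level estimate.** By (T1), the inverse of the middle operator in (4.4) has the quadratic form
$$Q(f)=\min\Big\{\sum_zA(f^z)+sA'(c'):\ f=\sum_zf^z+\Psi c',\ \operatorname{supp}f^z\subset P_z\Big\}.$$
Each edge meets $\lesssim1$ patches, so (4.6) gives $A(f)\lesssim Q(f)$.

Conversely, given $f$, let $c$ be its restriction to the vertices of $A_c$. Choose $c'$ with $Jc'=c$ and $A'(c')=A_c(c)$. Lemma 4.2 gives $sA'(c')\lesssim s\tau A(f)$.

Now apply Proposition 3.6 with $g=f\circ o$, so that $Sg=\Psi c'$. The double sum in that proposition is at most
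$$2\sum_z\sum_{v\in P_z}\|f_v-f_z\|_z^2+2\sum_z\mu(z)\|f_z-f_{o(z)}\|_z^2 .$$
Apply (4.1) to the patch trees in the first sum and to the aggregates in the second. We have $|P_z|<s$, $\mu(T)\le5s$ and $\|\cdot\|_z\asymp\|\cdot\|_{T(z)}$. So both sums are $\lesssim s\tau A(f)$. Therefore $Q(f)\lesssim s\tau A(f)$, which proves (4.4).

**Cost.** There are $\lesssim n$ demands and $\lesssim n$ nonzero maps $X_{z,v}$. Each $A_z$ has order $O(|P_z|)$ and is inverted directly. The stated costs follow from Lemmas 3.3 and 4.1 and (T3). ∎

## 5. Multiresolution solver

**Algorithm 1.**

1. Let $A_0$ be the network obtained from $A$ by Lemma 2.3.
2. For $j=0,1,\dots$, apply Theorem 4.4 to $A_j$ with a parameter $s_j$, obtaining $\Psi_j$ and $A_{j+1}$. Stop when no free vertex remains.
3. Working from the coarsest level, define $B_j$ by the iteration (T2) for $A_j$, preconditioned by
$$\sum_z(A_j)_z^{-1}+s_j^{-1}\Psi_jB_{j+1}\Psi_j^T .$$
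4. Return $B=JB_0J^T$.

By (4.4) and induction, $\frac12A_j^{-1}\preceq B_j\preceq A_j^{-1}$. Lemma 2.3 and (T1) then give $\kappa(BA)\le C\Delta^{2-2\gamma}$. This is bounded in both cases of Theorem 1.2.

### Complexity of Algorithm 1

Let $n_j$, $\Gamma_j$ and $\Lambda_j$ be the parameters of level $j$, and let $\nu_j$ be its number of Chebyshev steps. For a constant $C_0$,
$$n_{j+1}\le\Lambda_j^{C_0}\frac{n_j}{s_j},\qquad\nu_j\le\Lambda_j^{C_0}s_j^{1-\gamma/(2p)},\qquad\Gamma_{j+1}\le\Lambda_j^{C_0}s_j\Gamma_j .$$
One application of $B_0$ visits level $j$ at most $\prod_{i<j}\nu_i$ times. Its cost is therefore at most
$$n_0\sum_j(s_j\Lambda_j)^C\prod_{i<j}\Lambda_i^{2C_0}s_i^{-\gamma/(2p)}. \tag{5.1}$$
Take $\delta$ to be an inverse power of $m$. With the choices below there are $O(\log m)$ levels, so the set-up succeeds with high probability. Its cost is bounded by (5.1) times $\log^Cm$.

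*Proof of Theorem 1.2.* For $\gamma=1$, take
$$s_j=2^js_0,\qquad s_0=\big\lceil(C_1\log_2(2\Gamma_0))^{C_1}\big\rceil .$$
We claim that $\Lambda_j^{2C_0}\le s_j^{1/(4p)}$ if the constant $C_1$ is large. If this holds on the earlier levels, then $\Gamma_j\le\Gamma_0s_j^{2j}$. Since $j\le\log_2s_j$,
$$\Lambda_j\le2^{1+\sqrt{\log_2s_j}}\big(s_j^{1/C_1}+2\log_2^2s_j\big).$$
This proves the claim, because $s_j\ge C_1^{C_1}$. So (5.1) is at most
$$n_0s_0^C\sum_j2^{Cj-j(j-1)/(8p)}=O(n_0s_0^C).$$
As $n_0\le2m$ and $\Gamma_0\le\Gamma\Delta$, the first case follows.

For $\gamma=0$, we may assume that $m$ is large. Take every $s_j$ equal to $s=2^{\lceil(\log_2m)^{2/3}\rceil}$. Inductively, on the first $O(\log^{1/3}m)$ levels,
$$\log\Gamma_j=O(\log m),\qquad\log\Lambda_j=O(\log^{1/3}m),\qquad n_{j+1}\le n_j/\sqrt s .$$
So there are only $O(\log^{1/3}m)$ levels, and (5.1) is $m\exp(O(\log^{2/3}m))$. ∎

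*Proof of Theorem 1.1.* By (1.1), it suffices to precondition the matrix of the squared $H^p$ seminorm. Apply Proposition 2.5 to Example 2.6, and replace $A^{-1}$ by the operator of Algorithm 1, which is within constant factors of it. For (M1) and (M2), both $\Gamma$ and $\Delta$ are bounded, and Theorem 1.2(1) applies. For (M3), use Theorem 1.2(2) with order $p-1$. ∎

## 6. Networks of higher degree

For $k=p+1$, a very small edge behaves like a hinge: it hardly resists a difference of the form $(x-\xi)^k$. We use such hinges to encode linear equations.

*Proof of Theorem 1.3.* Scale $M$ so that its largest entry has modulus $1/2$, and delete its zero rows. Choose $\eta=n^{-O(1)}\le1$ with $M^TM\succeq\eta^2I$. Fix a Euclidean norm on $\mathbb P_k$ and distinct points $\xi_2,\dots,\xi_k\in[3,4]$.

For $h\in\mathbb P_k$, let $\beta_h(t)$ be the polar form of $h$ evaluated at $(t,\xi_2,\dots,\xi_k)$. It is linear in $h$, affine in $t$, and determined by
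$$\beta_{(x-\xi)^k}(t)=(t-\xi)\prod_{i=2}^k(\xi_i-\xi).$$
The map $h\mapsto\beta_h$ is onto the affine functions. For $t\in[-1,2]$, put $\xi_1=t$. The $k$ polynomials $\phi_i=(x-\xi_i)^k$ are independent, uniformly in $t$. They span the hyperplane $\{h:\beta_h(t)=0\}$.

**Connectors.** A $t$-connector between two vertices $u,v$ at the origin is a path that visits $\xi_1,\dots,\xi_k$. At each $\xi_i$ it has two vertices joined by an edge of radius $\eta$. Its other edges have radius $5$.

When the interior vertices are eliminated, the inverses of the edge forms add. An edge of radius $\eta$ contributes $\eta^{-2}(k!)^{-2}\phi_i\phi_i^T$ plus a bounded positive semidefinite matrix. An edge of radius $5$ contributes a matrix $\asymp I$. So the connector has effective energy
$$\asymp\ |\beta_{f_u}(t)-\beta_{f_v}(t)|^2+\eta^2\|f_u-f_v\|^2. \tag{6.1}$$
Call $\beta_{f_u}(t)-\beta_{f_v}(t)$ its residual. To *pin* a vertex at $t$, join it to a new clamped vertex by a $t$-connector.

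**The network.** For each column $i$, create a vertex $i$ pinned at $0$, and let $y_i$ be the slope of $\beta_{f_i}$. This defines a sparse linear map $y=Jf$.

Write each row as $m_1y_{i_1}+m_2y_{i_2}+m_3y_{i_3}$, repeating an index with coefficient zero if necessary. Put $(\lambda_1,\lambda_2,\lambda_3)=(m_1,-m_2/4,m_3/3)$. Create a vertex $w$ and three vertices $u_1,u_2,u_3$, and pin each $u_j$ at $-1$. Join $u_j$ to $i_j$ by a connector with $t=\lambda_j/(1-\lambda_j)\in[-1/3,1]$. Join $u_j$ to $w$ by a connector with $t=j-1$. The resulting network $A$ has $O(n)$ edges, bounded degrees and spread $5/\eta$.

**Its energy.** If the residuals of all connectors not incident to $w$ vanish, then
$$\beta_{f_i}(t)=y_it,\qquad\beta_{f_{u_j}}(t)=\lambda_jy_{i_j}(1+t).$$
In that case
$$\beta_{f_{u_1}}(0)-2\beta_{f_{u_2}}(1)+\beta_{f_{u_3}}(2)=m_1y_{i_1}+m_2y_{i_2}+m_3y_{i_3}.$$
The same second difference of the affine function $\beta_{f_w}$ is zero. Keeping the residuals in this computation expresses each entry of $My$ as a combination of $O(1)$ nearby residuals with bounded coefficients. Hence $\|MJf\|_2^2\le CA(f)$.

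Conversely, given $y$, choose polynomials that realize the displayed affine functions, and let $\beta_{f_w}$ interpolate at $t=0$ and $t=1$. Their squared norms sum to $O(\|y\|_2^2)$. Only one residual per row remains, and it equals the entry of $My$ up to sign. By (6.1), the least energy is at most
$$C\big(\|My\|_2^2+\eta^2\|y\|_2^2\big)\le2C\|My\|_2^2 .$$

By (T1), $JA^{-1}J^T\asymp(M^TM)^{-1}$. So $JBJ^T$ preconditions $M^TM$ with bounded condition number whenever $B$ does so for $A$. ∎

## 7. Conclusion and Future Works

### 7.1. Summary

For energy decompositions of type $(p,p-1)$ with comparable element sizes, conditions on single elements and their overlaps suffice for a linear-cost preconditioner with nearly linear set-up. The assumptions on all larger scales made in [10] are not needed for this class. The reason is that polynomial networks are closed under compression, and the loss in condition number is less than the square of the gain in size.

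### 7.2. Future works

The results concern asymptotic operation counts. The constants are large, and we have not run experiments or analyzed rounding errors. Unlike the method of [10], ours needs coordinates. The coefficient contrast enters through $\sqrt{a_+/a_-}$.

We do not cover simply supported boundaries, lower order terms that violate (1.1), or graded meshes in dimension $d\ge3$. For such meshes the order in (1.2) becomes $p-d/2$, which is less than the degree $p-1$. Theorem 1.3 suggests an obstruction there, but we have not realized its networks as meshes.

## Appendix: Proofs

**Proof of Lemma 2.3.** Replace each vertex $v$ by a path of $\deg v$ copies at $x_v$, joined by edges of radius $r_{\min}/\Delta$. Each copy receives one original edge. Copies of clamped vertices are clamped. Let $J$ read the first copy. A field that is constant on each set of copies has the original energy.

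Let $F_v$ be the energy of $\tilde f$ on the path that replaces $v$. Let $v'$ be the copy that receives $e$. By (2.1), (2.2) and Cauchy–Schwarz,
$$\|\tilde f_{v'}-(J\tilde f)_v\|_e^2\le C\Delta^{1-2\gamma}F_v .$$
Sum over the at most $\Delta$ edges at $v$, and use the triangle inequality on each original edge. ∎

**Proof of Proposition 2.5.** Create a free vertex at $x_l$ for each element. Join overlapping elements $l,l'$ by an edge of radius $Ch_l$, with $C$ as in (E1). If $S_l$ meets $\mathcal D$, join $l$ to a new clamped vertex at $x_l$ by an edge of radius $Ch_l$. A component without a clamped vertex would give a null vector $Zh$ of $K$ on its indices. So this is a network.

For each index $i$, choose an element $l(i)$ that contains it. Put $(\Pi f)_i=(Zf_{l(i)})_i$ for $i\notin\mathcal D$, and $(\Pi f)_i=0$ for $i\in\mathcal D$. By (T1), we must show that
$$y^TKy\asymp\min_f\big(\|y-\Pi f\|_2^2+A(f)\big).$$

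We have $K\preceq CI$ and $E_l(\Pi f)\le C\|\Pi f-Zf_l\|_{S_l}^2$. Entry $i$ of the last vector is either $(Z(f_{l(i)}-f_l))_i$ or, when $i\in\mathcal D$, $-(Zf_l)_i$. By (E3), its square is bounded by a constant times the energy of the edges at $l$. This gives the upper bound on $y^TKy$.

For the lower bound, let $f_l$ attain the minimum $\epsilon_l^2$ in (E2). Then $\|y-\Pi f\|_2^2\le\sum_l\epsilon_l^2$. By (E3), the edge between $l$ and $l'$ has energy at most $C(\epsilon_l+\epsilon_{l'})^2$. The edge from $l$ to a clamped vertex has energy at most $C\epsilon_l^2$. Finally, $\sum_l\epsilon_l^2\le Cy^TKy$. ∎

**Proof of Lemma 3.3.** The first claims follow from $9t_z\le9\rho(z)/400$ and the Lipschitz property of $\rho$. If $v$ is not kept, its ball meets that of a center with $t_z\ge t_v$. So $D(v,z)\le2t_z$.

Consider the centers whose patches contain a given vertex and which use the same exponent $j$. Their values of $t_z$ differ by a factor at most $409/391<1.1$. Let $z_0$ be the one for which $\mathcal N(z,t_z)$ has the fewest vertices. These balls are disjoint, and
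$$\mathcal N(z,t_z)\subset\mathcal N(z_0,9t_{z_0}+10t_z)\subset\mathcal N(z_0,20t_{z_0}).$$
So there are at most $2^\ell$ such centers. There are $\ell$ choices of $j$.

For the cost, list the vertices in order of distance from $v$, until $s$ are listed or a clamped one appears. Suppose that $U$ has been listed. Passing to a subpath shows that some nearest vertex outside $U$ has an optimal path whose other vertices lie in $U$. So it suffices to compute $D$ in the subgraph on $U$ and its neighbors, which has at most $4s$ vertices.

To do this, enumerate the at most $(4s)^{2d}$ boxes whose sides pass through positions of these vertices. Run Dijkstra's algorithm with lengths $r_e^p$ inside each box. The diameter of a set in the maximum norm is that of its bounding box, so this finds the least size. Only the listed vertices are needed in Construction 3.2. ∎

**Proof of Lemma 3.5.** If $\theta_z(v)>0$, a path from $z$ to $v$ has diameter at most $8t_z$ and length at most $2(2t_z)^p$. So $D(z,v)\le8t_z$ and $v\in P_z$. If in addition $e$ is a short edge at $v$, then
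$$r_e\le2\cdot20^{-\ell-2}\rho(z)\le t_z, \tag{A.1}$$
so both ends of $e$ lie in $P_z$.

Each free $v$ has a center with $D(z,v)\le2t_z$. For that center, $\theta_z(v)=1$ and $1-\zeta_z$ vanishes to order $p$ at $x_v$. Since
$$\sum_z\chi_{z,v}=1-\prod_z(1-\theta_z(v)\zeta_z),$$
we obtain $\sum_zX_{z,v}=I$. Every short edge at $v$ lies in the patch of that center.

*Part 1.* The function $\chi_{z,v}$ has at most $\ell2^\ell$ nonconstant factors. Each takes values in $[0,1]$ and has derivatives of order $j\le p$ that are $\lesssim\rho(v)^{-j}$. Hence
$$|\partial^\alpha\chi_{z,v}|\lesssim\rho(v)^{-|\alpha|}\qquad(|\alpha|\le p). \tag{A.2}$$
At $x_v$, the derivatives of $X_{z,v}h$ of order below $p$ are those of $\chi_{z,v}h$. Those of order $p$ are $\chi_{z,v}(x_v)$ times those of $h$. The Leibniz rule gives the claim.

*Part 2.* Let $X'$ be defined as $X_{z,v}$ is, but with the function $\chi_{z,u}$ in place of $\chi_{z,v}$. We bound $X_{z,u}-X'$ and $X'-X_{z,v}$ separately.

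Put $F=\chi_{z,u}h$. By (A.2), its derivatives of order $p$ are $\lesssim\|h\|_u$ on the segment from $x_u$ to $x_v$. Taylor's theorem gives
$$|\partial^\alpha(\mathsf T_uF-\mathsf T_vF)(x_u)|\lesssim r_e^{p-|\alpha|}\|h\|_u .$$
Also, $\|h-\mathsf T_uh\|_e$ and $\|h-\mathsf T_vh\|_e$ are at most $C|\nabla^ph|\le C\|h\|_u$. Thus $\|(X_{z,u}-X')h\|_e\lesssim\|h\|_u$.

Next, consider a center $z'$ with $\theta_{z'}(u)\ne\theta_{z'}(v)$. By (A.1), $r_e\le t_{z'}$. There are two cases.

- If $u$ and $v$ both lie in $G_{z'}$, then $|\theta_{z'}(u)-\theta_{z'}(v)|\le(r_e/2t_{z'})^p\lesssim(r_e/\rho(v))^p$.
- Otherwise $|x_v-x_{z'}|>3t_{z'}$, so $\zeta_{z'}$ vanishes near $x_v$.

Changing the factors one at a time therefore gives
$$|\partial^\alpha(\chi_{z,u}-\chi_{z,v})(x_v)|\lesssim(r_e/\rho(v))^p\rho(v)^{-|\alpha|}.$$
By the Leibniz rule, $\|(X'-X_{z,v})h\|_v\lesssim(r_e/\rho(v))^p\|h\|_v$. Passing to $\|\cdot\|_e$ costs a factor $C(\rho(v)/r_e)^p$, by (2.1) and (2.2). Since $\|h\|_v\asymp\|h\|_u$, the claim follows. ∎

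**Proof of Lemma 4.1.** For each power of two $R$ and each half-open grid cube $Q$ of side $R$, let $U$ be the set of free vertices with $x_v\in Q$ and $R/2<\rho(v)\le R$. If $U\ne\emptyset$, let $G_Q$ be the subgraph induced by the vertices in the closed concentric cube of side $3R$. There are $O(\log(s\Gamma))$ relevant values of $R$, so each vertex lies in $\lesssim1$ of these graphs.

For $v\in U$, every vertex of $\mathcal N(v,\rho(v))$ is joined to $v$ in $G_Q$ by a path of length at most $R^p$. Run Dijkstra's algorithm from $v$ in $G_Q$ until it has settled $s$ vertices or a clamped vertex. This gives a seed tree in which every vertex is within length $R^p$ of $v$.

Select a maximal family of vertex-disjoint seed trees. Every vertex of $U$ is within length $R^p$ of their union. Attach the remaining vertices of $U$ along a shortest path forest grown from that union. We obtain disjoint trees that cover $U$. Their paths have length at most $4R^p$ and diameter at most $3R$, hence size at most $4R$.

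A tree with $\mu(T)<s$ has fewer than $s$ vertices, so it contains a clamped vertex. Take that vertex as its root.

Root every other tree arbitrarily. Repeatedly cut off the subtree of a deepest vertex whose subtree has $\mu$-weight at least $s$. Degrees are at most $3$ and $\mu\le s$, so each piece has weight at most $4s$. Merge any remainder, which has weight below $s$, into the last piece cut off. The pieces are disjoint subtrees with weights in $[s,5s]$. Root them arbitrarily.

Give all these trees the radius $R$, and assign each $v\in U$ to the one that contains it. Each vertex lies in $\lesssim1$ trees, so their total weight is $\lesssim n$. Every tree with a free root has weight at least $s$, so there are $\lesssim n/s$ of them. The shortest path computations give the stated cost. ∎
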